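# Large-Array Performance of LASSO: False Alarms, Error Law and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical direction-of-arrival (DOA) estimators are compared through their asymptotic distributions. For the continuous LASSO, such a description has been available only for a fixed array and vanishing noise. We obtain one for a growing uniform linear array, at every value of the normalized regularization parameter, including zero. The LASSO solution converges to the unique stationary solution of a LASSO problem on the real line. This needs no separation condition and allows a number of sources proportional to the number of sensors. In pure noise, the limiting false alarms form a stationary mixing point process. For finitely many strong and resolvable sources, the DOA error converges, with all moments, to the sum of a Gaussian term at the Cramér–Rao bound, a deterministic bias, and a leakage term that is independent of the Gaussian one. For an isolated source the leakage is never identically zero, and we find the exact exponent of its variance, which is set by the first sidelobe of the array. For two sources $\Delta$ beamwidths apart, this gives the optimal regularization parameter and the smallest attainable loss, with sharp constants as $\Delta\to\infty$.

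## I. Introduction

Sparse regularization has become a standard tool for estimating directions and frequencies [2], [3]. Its gridless form is known as the continuous LASSO, the Beurling LASSO, or atomic norm denoising. Its statistical theory is less complete than that of the methods it competes with. Maximum likelihood (ML) and MUSIC have exact asymptotic distributions, which show how much each loses against the Cramér–Rao bound (CRB) [4]. One would like the same information for LASSO, as a function of its regularization parameter $\lambda$.

Panahi and Viberg [1] posed this problem and treated it for a fixed array at high signal-to-noise ratio (SNR). When no false alarm occurs, their first-order error is the ML error plus a bias proportional to $\lambda$. They left open the description of the false alarms as a random set, and they evaluated the error at fixed $\lambda$ by simulation, conditionally on the absence of false alarms. For $m$ sensors and noise variance $\sigma^2$, that event is likely only when $\lambda$ is at least of order $\sigma\sqrt{m\log m}$.

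Much of the later literature also works above the noise level. Candès and Fernandez-Granda proved exact and stable recovery of separated sources [5], [6], and Duval and Peyré gave a rigorous small-noise expansion [7]. Error bounds in white noise were obtained in [8], [9], and Li and Tang reached the CRB up to a logarithmic factor for a tapered criterion [10]. Exact results are known for the degrees of freedom [11] and for the first two knots of the regularization path [12]. Limit laws for the whole estimate exist for a fixed finite dictionary [13] and for a dictionary with independent Gaussian entries [14]. Neither setting includes an array manifold.

We study the regime $\lambda=\tau\sigma\sqrt m$ with $\tau$ fixed. Here false alarms occupy the whole field of view. Their sidelobes decay only as the inverse of the distance, so their effect on a given source is not absolutely summable, and there is no small parameter in which to expand. We instead pass to an infinite array and prove that the resulting problem has only one stationary solution.

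This strategy follows the objective method of Aldous and Steele [15]. The uniqueness proof uses the Cauchy transform, as in the classical theory of spectral gaps [16]. Sources are inserted by Le Cam's change of measure, and our error decomposition has the form of Hájek's convolution theorem [17]. To treat strong sources, we combine the certificates of [5], [6] with a multiplier of Pohozaev type [18] and a Gaussian change of variables of the kind studied in [19].

The contributions are the following.

- We prove that LASSO has a unique large-array limit for every $\tau\ge0$, at every finite SNR and every separation. This identifies the false alarm process (Theorem 1).
- We obtain the limit law of the DOA errors of strong sources, with false alarms present (Theorem 2).
- We show that, for an isolated source, the relative excess of the mean squared error (MSE) over the CRB is positive for every $\tau$. It equals $\exp(-(\kappa_0+o(1))\tau^2)$ as $\tau\to\infty$, where $\kappa_0=0.643\ldots$ (Theorems 2 and 3).
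- We determine the best $\lambda$ for two distant sources. It is governed by the logarithm of their separation, rather than by $\log m$ (Theorem 4).

## II. Mathematical Modeling

### A. The Array in Beamwidth Units

Let $N=(m-1)/2$ and $\mathbf a(\theta)=(e^{it\theta})_{t=-N,\dots,N}$, where $\theta$ is the electrical angle. We observe one snapshot
$$\mathbf y=\sum_k\mathbf a(\theta_k)s_k+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(0,\sigma^2\mathbf I).$$
The continuous LASSO minimizes $\frac12\|\mathbf y-\sum_l\mathbf a(\hat\theta_l)\hat s_l\|^2+\lambda\sum_l|\hat s_l|$ over decompositions of any order. We use the variables
$$x=\frac{m\theta}{2\pi},\qquad A_k=\frac{\sqrt m\,s_k}{\sigma},\qquad \tau=\frac{\lambda}{\sigma\sqrt m},$$
and call a unit of $x$ a beamwidth. The beamformer output $Y_m(x)=\mathbf a^H(2\pi x/m)\mathbf y/(\sigma\sqrt m)$ is
$$Y_m=W_m+\sum_kA_kK_m(\cdot-x_k),\qquad K_m(x)=\frac{\sin\pi x}{m\sin(\pi x/m)}.$$
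It belongs to the span $\mathcal P_m$ of the functions $e^{2\pi itx/m}$, $t=-N,\dots,N$. With the $L^2$ norm over one period, $K_m$ is the reproducing kernel of $\mathcal P_m$, and $W_m$ is a standard complex Gaussian vector in this space. Writing a decomposition as a measure $\mu$, LASSO becomes
$$\min_\mu\ \tfrac12\|Y_m-K_m*\mu\|^2+\tau\|\mu\|_{\rm TV}.\tag{1}$$
For $\tau=0$ we minimize $\|\mu\|_{\rm TV}$ subject to $K_m*\mu=Y_m$. We denote any measurable choice of minimizer by $\mu_m$.

Measures are extended to $\mathbb R$ by $\mu(\cdot+m)=(-1)^{m-1}\mu$. We write $\langle g,\mu\rangle=\int\bar g\,d\mu$, and similarly for functions. The integral is over one period if $g$ has the same periodicity, and over $\mathbb R$ otherwise.

### B. The Infinite Array

Let $K(x)=\sin(\pi x)/(\pi x)$, and let $W$ be the circular Gaussian process with covariance $K$. We use four classes of functions with spectrum in $[-\frac12,\frac12]$:

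- $PW$ consists of those in $L^2(\mathbb R)$.
- $\mathcal B$ consists of those bounded by one. It is compact under local uniform convergence, and $|f^{(j)}|\le\pi^j$ for $f\in\mathcal B$ by Bernstein's inequality.
- $\mathcal Y$ consists of those that are $o(|x|)$, with norm $\sup_x|f(x)|/(1+|x|)$.
- $\mathcal S_0$ consists of the Schwartz functions whose spectrum is a compact subset of $(-\frac12,\frac12)$.

The local size of a distribution $\nu$ is
$$\|\nu\|_x=\sup\{|\langle g,\nu\rangle|:\ \operatorname{supp}g\subset[x-1,x+1],\ \|g\|_{C^2}\le1\}.$$
Convergence of measures means vague convergence. A distribution is recorded by its values on a countable $C^2$-dense family of test functions. Its local sizes will always have bounded moments, so convergence extends to Schwartz functions and to compactly supported test functions that converge in $C^2$.

## III. LASSO on an Infinite Array

### A. Preliminaries on Optimality

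By convex duality [1], [3], $\mu$ solves (1) if and only if there is a *dual verifier* $Z\in\mathcal P_m$ with
$$|Z|\le1,\qquad \mu=Z|\mu|,\qquad Y_m-K_m*\mu=\tau Z.\tag{2}$$
The verifier attains the maximum in
$$V(Y_m)=\max\{\Re\langle f,Y_m\rangle-\tfrac\tau2\|f\|^2:\ f\in\mathcal P_m,\ |f|\le1\}.$$
Since $V$ is convex, $Z=\nabla V(Y_m)$ almost surely. For $\tau>0$, $Z$ is the projection of $Y_m/\tau$ on a convex set.

A point where $|Z|=1$ is called a *contact*. Unless $|Z|\equiv1$, there are fewer than $m$ contacts per period, and $\mu$ is unique. The measure $\mu-K_m*\mu$ has no spectrum in $[-\frac12,\frac12]$, so (2) gives $\langle g,\mu+\tau Z\rangle=\langle g,Y_m\rangle$ for all $g\in\mathcal S_0$. This form makes sense on the line.

**Definition 1.** Let $F\in\mathcal Y$, $\tau\ge0$, and let $\Sigma\subset\mathbb R$ be finite. A *solution for $F$* is a pair $(Z,\nu)$, with $Z\in\mathcal B$ and $\nu$ a distribution, such that

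1. $\|\nu\|_x$ is finite and is $o(|x|)$;
2. outside $\Sigma$, $\nu$ is a measure and $\nu=Z|\nu|$;
3. $\langle g,\nu+\tau Z\rangle=\langle g,F\rangle$ for all $g\in\mathcal S_0$.

The set $\Sigma$ will hold the strong sources, and is empty in this section. Call $F$ *rich* if every $P\in PW$ is a limit in $\mathcal Y$ of translates $F(\cdot+x_j)$ along even integers $x_j\to+\infty$. Noisy data are rich almost surely, and richness is what forces uniqueness.

**Lemma 1.** Let $(Z,\nu)$ be a solution for a rich $F$.

**a)** $|Z|\not\equiv1$. Hence $\nu$ has discrete support.

**b)** If $(Z,\tilde\nu)$ is also a solution for $F$, then $\tilde\nu=\nu$.

*Proof.* See Appendix A.

### B. The Limit Solution

Take a Poisson process of source positions with intensity $\rho\ge0$ per beamwidth. Attach independent, identically distributed, circularly symmetric amplitudes of finite variance. The array of size $m$ observes the sources in $[-m/2,m/2)$. Its output $Y_m$ converges in law to the stationary process
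$$Y=W+\sum_jA_jK(\cdot-x_j).$$
The case $\rho=0$ is pure noise.

Consider all pairs of a random measure $\mu$ and a random function $U$ that are jointly stationary with $Y$, with $E|\mu|[0,1)<\infty$ and $E|U(0)|^2<\infty$. The *stationary LASSO* is
$$\min\ E|\mu|[0,1)+\tfrac\tau2E|U(0)|^2\quad\text{s.t.}\quad\langle g,\mu+\tau U\rangle=\langle g,Y\rangle\ \text{ for all }g\in\mathcal S_0.\tag{3}$$

**Theorem 1.** Let $m\to\infty$ and $\tau_m\to\tau\in[0,\infty)$.

**a)** Problem (3) has a unique minimizing measure, which is a function $\Phi(Y)$ of the data. It is stationary and mixing. It consists of a locally finite set of atoms, whose intensity lies in $(0,1]$.

**b)** $(Y_m,\mu_m)$ converges in law to $(Y,\Phi(Y))$, jointly with the noise and the sources.

**c)** Add finitely many deterministic sources with bounded $A_k$. Suppose each of them either converges in position and amplitude, or moves to infinite distance from the origin. Then $\mu_m$ converges in law, jointly with the noise, to $\Phi\big(Y+\sum_kA_kK(\cdot-x_k)\big)$, where the sum is over the convergent sources.

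*Proof.* See Appendix B.

In pure noise, $\Phi(W)$ is the false alarm process. Part c) shows that the same map also describes weak sources and unresolved clusters. Like the topology used in [1], vague convergence disregards atoms of vanishing amplitude and merges atoms whose distance tends to zero.

## IV. Statistical Results

From now on $\rho=0$, and there are $n$ sources $A_k=|A_k|\gamma_k$ with $|\gamma_k|=1$ and $n$ fixed. At a fixed SNR per sensor, $|A_k|$ grows like $\sqrt m$, which Theorem 1 does not cover. We therefore study the error
$$\nu_m=\mu_m-\sum_kA_k\delta_{x_k}.$$

### A. Consistency

Let $d(x)$ be the smaller of $1$ and the distance, modulo $m$, from $x$ to the nearest source.

**Definition 2.** For $0<c<1$, the sources are *$c$-consistent* if their mutual distances are at least $c$ and some $Q\in\mathcal P_m$ satisfies
$$Q(x_k)=\gamma_k,\qquad |Q|\le1-c\,d^2,\qquad\|Q\|\le1/c.$$

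This is a uniform version of the condition for noiseless recovery. For large $m$, it holds for all phases when the separation is at least $5$ beamwidths, with $c$ depending only on $n$. Indeed, [5, Section 2] constructs an interpolant of degree $f_c\ge128$ for any phases at separation $2/f_c$ of a period. It is a combination, with bounded coefficients in our units, of $n$ translates of a squared Fejér kernel and its derivative. The quadratic bound is [6, Lemma 2.4]. For even $m$, multiply the interpolant by $e^{i\pi x/m}$ and adjust the phases.

The following estimate supplies the compactness that we need.

**Lemma 2.** Let the sources be $c$-consistent, with arbitrary $|A_k|\ge0$, and add a deterministic $S\in\mathcal P_m$ to the data. There are $C$ and $m_0$, depending only on $n$ and $c$, such that for all $m\ge m_0$, $\tau\ge0$, $x\in\mathbb R$ and $p\ge1$,
$$\big(E\|\nu_m\|_x^p\big)^{1/p}\le C(\sqrt p+\tau+\|S\|).$$

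*Proof.* See Appendix C.

### B. The Law of the Error

As in [1], we summarize the cloud of atoms around a source by a centroid. Fix a $C^2$ window $0\le\chi\le1$ that equals one near zero and is supported in $(-r,r)$. Here $r\le1$, and $r$ is smaller than the separation. With $\chi_k=\chi(\cdot-x_k)$, put
$$\hat x_k=\Re\,\frac{\int x\chi_k\,d\mu_m}{\int\chi_k\,d\mu_m},\qquad e_k=|A_k|(\hat x_k-x_k)=\frac{m^{3/2}|s_k|}{2\pi\sigma}(\hat\theta_k-\theta_k).$$
We clip $\hat x_k$ to $[x_k-r,x_k+r]$, and choose any point of that interval if the denominator vanishes. Centering the window at a preliminary estimate $x_k+o_P(1)$ leaves the limit law unchanged, because the test functions then converge in $C^2$.

For a finite configuration $\Sigma=\{x_k\}$ with phases $\gamma_k$, define the real-linear map
$$\Gamma f=\big(f(x_k),\ \Re\,\bar\gamma_kf'(x_k)\big)_k .$$
Let $q$ and $\psi_k$ be the elements of least norm in $PW$ with $\Gamma q=(\gamma_l,0)_l$ and $\Gamma\psi_k=(0,\delta_{kl})_l$. The functional $\Re\langle\psi_k,f\rangle$ is a linear combination of the entries of $\Gamma f$, and this defines it for all smooth $f$. Put
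$$\xi_k=\Re\langle\psi_k,W\rangle,\qquad b_k=-\Re\langle\psi_k,q\rangle .$$
The Gaussian vector $\xi$ is the linearized ML error, and its covariance $\frac12\Re\langle\psi_k,\psi_l\rangle$ is the limit of the normalized CRB. The vector $\tau b$ corresponds to the bias in [1]. For one source, $b=0$ and $\operatorname{Var}\xi=3/(2\pi^2)$, which is the familiar bound $6\sigma^2/(m^3|s|^2)$ for $\theta$.

**Theorem 2.** Let $m\to\infty$ and $\tau_m\to\tau\in[0,\infty)$. Suppose that the sources are $c$-consistent for a fixed $c$, and that all $|A_k|\to\infty$, at arbitrary rates. Suppose that each source either converges in position and phase, or moves to infinite distance. Let $\Sigma$ be the set of finite limits.

**a)** For the sources in $\Sigma$, jointly in law and with all moments,
$$e_k\longrightarrow\xi_k+\tau b_k+\ell_k .$$
The *leakage* $\ell$ is a function of $W$ determined by $\tau$, $\Sigma$, the limit phases and the window. It is independent of $\xi$.

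**b)** If all sources are at least $5$ beamwidths apart, then $\operatorname{Var}\ell_k>0$.

*Proof.* See Appendix D.

The limiting relative loss against the CRB is therefore
$$\mathcal L_k(\tau)=\lim_{m\to\infty}\frac{\rm MSE}{\rm CRB}-1=\frac{E(\tau b_k+\ell_k)^2}{\operatorname{Var}\xi_k}.\tag{4}$$
It does not depend on the dynamic range of the sources. If the DOAs are fixed and distinct, each source is isolated in the limit, and its error has the one-source law.

### C. The Size of the Leakage

A function $f$ with $\Gamma f=\Gamma q$ has a *spurious contact* at $x$ if either $x\notin\Sigma$ and $|f(x)|=1$, or $x\in\Sigma$ and $(|f|^2)''(x)=0$. The first case permits a false alarm, and the second permits a source to split. Define the *margin*
$$\kappa=\min\Big\{1,\ \inf\{\|f-q\|^2:\ f\in PW,\ \Gamma f=\Gamma q,\ f\text{ has a spurious contact}\}\Big\}.$$
If $q$ has no spurious contact, then $|q|\le1$ and $\kappa>0$. This is a strict form of the pure consistency of [1], and corresponds to the nondegeneracy condition of [7].

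Let $s_*=\max_{|x|\ge1}|K(x)|=0.2172\ldots$ be the first sidelobe level, and put
$$\kappa_0=\frac{1-s_*}{1+s_*}=0.6430\ldots$$

**Theorem 3.** The limits in Theorems 1 and 2 have the following properties as $\tau\to\infty$.

**a)** For a fixed configuration whose $q$ has no spurious contact,
$$E|\ell_k|+E\ell_k^2\le e^{-(\kappa-o(1))\tau^2}.$$

**b)** Suppose there is one source, or that the separation tends to infinity with $\tau$, at any rate. Then the bound in a) holds with $\kappa_0$, and
$$\operatorname{Var}\ell_k=e^{-(\kappa_0+o(1))\tau^2}.$$

**c)** In pure noise, the mean false alarm amplitude per beamwidth is $E|\Phi(W)|[0,1)=e^{-(1+o(1))\tau^2}$.

*Proof.* See Appendix E.

The proof identifies the dominant event in b) as a false alarm near the first sidelobe of the source. Splitting of the source has the larger exponent $4/5$, and a distant false alarm has exponent $1$.

## V. Evaluation for Two Sources

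The bias in (4) increases with $\tau$, while the leakage tends to zero. The two effects can be balanced explicitly.

**Theorem 4.** Consider two sources $\Delta$ beamwidths apart, with phase difference $\phi$ at the array center. Let $\Delta\to\infty$ with $\beta=\cos\phi\,\cos\pi\Delta$ bounded away from zero. Then, for either source,
$$\inf_{\tau\ge0}\mathcal L_k(\tau)=(1+o(1))\,\frac{12\beta^2}{\pi^2\kappa_0}\,\frac{\log\Delta}{\Delta^2}.$$
Every $\tau$ that attains the infimum within a factor $1+o(1)$ satisfies $\tau^2=(2/\kappa_0+o(1))\log\Delta$.

*Proof.* See Appendix F.

To leading order, the best choice is $\lambda^2\approx3.11\,\sigma^2m\log\Delta$, and the relative loss is about $1.89\,\beta^2\Delta^{-2}\log\Delta$. This gives a precise sense to the conclusion of [1] that a well-tuned LASSO loses little. It also shows that the tuning must tolerate false alarms. By Theorem 1, removing all of them requires $\tau\to\infty$ with $m$. By Theorem 3, at a fixed separation with $b_k\ne0$, the loss grows like $\tau^2$.

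## VI. Concluding Remarks

The continuous LASSO has a well-defined large-array limit at every normalized regularization level. One map of the data describes its false alarms and its response to weak sources, and a limit of that map gives its error for strong sources. The loss against the CRB consists of the bias found in [1] and a leakage term, whose exponent we have determined for separated sources.

The analysis concerns one snapshot and a uniform linear array. At a given $\tau$, the law is characterized through (3) and is not given in closed form. The explicit constants refer to taking $m\to\infty$ first. We have not proved convergence of the number of atoms, which would require excluding vanishing and merging atoms.

## Appendix A: Proof of Lemma 1

Write $Z^*(z)=\overline{Z(\bar z)}$.

**a)** If $|Z|\equiv1$, then $ZZ^*=1$. Thus $Z$ is zero-free and of exponential type, so $Z(x)=e^{i(ax+b)}$ with $|a|\le\pi$.

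Suppose $|a|<\pi$. Choose a real $\varphi\ne0$ with $g=e^{ia\cdot}\varphi\in\mathcal S_0$, and put $u(x)=\langle g(\cdot-x),F\rangle$. By Definition 1, $\Im\big(e^{-i(ax+b)}u(x)\big)\to0$ as $x\to\infty$. The functions $g$ and $g(\cdot-1)$ are linearly independent. Richness therefore gives $x_j\to\infty$ with $(u(x_j),u(x_j+1))\to(1,ie^{ia})$, which is a contradiction.

Suppose $a=\pi$; the case $a=-\pi$ is symmetric. Write $\nu=ZM+\nu_c$, with $M$ a positive measure and $\nu_c$ compactly supported. Put $F_1=F-K*\nu_c$. Then $\bar ZF_1$ has spectrum in $[-1,0]$, and $M-\bar ZF_1$ has none in $(-1,0)$. Since $M$ is real, $M-2\Re(\bar ZF_1)$ has no spectrum in $(-1,1)\setminus\{0\}$.

Convolve with a Schwartz probability density $\varphi$ whose spectrum lies in $(-1,1)$. The result is a polynomial of size $o(|x|)$, hence a constant. Since $\varphi*M\ge0$, the function $\Re\,\varphi*(\bar ZF)$ is bounded below. At even integers $x$, however, $\varphi*(\bar ZF)(x)$ is a fixed linear functional of $F(\cdot+x)$ that is nonzero on $PW$. This contradicts richness.

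**b)** Suppose $\eta=\nu-\tilde\nu\ne0$. It annihilates $\mathcal S_0$ and is supported on $\Sigma$ and the contacts. For $\varphi\in\mathcal S_0$ with $\varphi(0)=1$, define
$$G(z)=\int\frac{\varphi(u-z)}{u-z}\,d\eta(u).$$
Two choices of $\varphi$ give integrands that differ by an element of $\mathcal S_0$, so $G$ does not depend on $\varphi$. It is a nonzero meromorphic function. Its poles have order at most three on $\Sigma$. Elsewhere they are simple, with residue $-\eta(\{x\})$.

Let $y=\Im z\neq0$, and take $\varphi(u)=e^{-i(\pi-2\delta)u\operatorname{sgn}y}\varphi_\delta(u)$, where $\varphi_\delta$ is a Schwartz function of exponential type $\delta$ with $\varphi_\delta(0)=1$. The growth condition gives
$$|G(z)|\le C_\delta(1+|z|)(1+|y|^{-3})e^{-(\pi-3\delta)|y|}.$$
Every contact is a zero of $1-ZZ^*$ of order at least two. Hence
$$R(z)=\big(1-Z(z)Z^*(z)\big)\,G(z)^2\prod_{x_k\in\Sigma}(z-x_k)^6$$
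is entire, and it is nonzero by a). Since $|Z(z)|\le e^{\pi|y|}$, we have
$$|R(z)|\le C_\delta(1+|z|)^{6|\Sigma|+2}(1+|y|^{-6})e^{6\delta|y|}.$$
Averaging the subharmonic function $\log|R|$ over unit discs removes the factor $1+|y|^{-6}$. As $\delta$ is arbitrary, the Paley–Wiener–Schwartz theorem shows that $R$ has spectrum $\{0\}$. Thus $R$ is a polynomial.

At a contact $x\notin\Sigma$ with $R(x)\ne0$, the value $R(x)$ is a positive multiple of $\eta(\{x\})^2$. Also, $\eta(\{x\})$ is a real multiple of $Z(x)$. Consequently, for some real $b$,
$$Z(x)^2=\frac{R(x)}{|R(x)|}=e^{2ib}+O(1/x)\qquad\text{along the contacts }x\to+\infty .$$
So $\Im(e^{-ib}Z)=O(1/x)$ on the support of $\nu$, while $|\nu|[x,x+1]=o(x)$. For a real $g\in\mathcal S_0$, it follows that $\Im\,e^{-ib}\langle g(\cdot-x),\nu\rangle\to0$. Since $Z$ is bounded, $\Im\,e^{-ib}\langle g(\cdot-x),F\rangle$ stays bounded as $x\to+\infty$. This contradicts richness. ∎

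## Appendix B: Proof of Theorem 1

*1) The data.* The processes $Y_m$ are stationary, and $E\sup_{[0,1]}(|Y_m|^2+|Y_m'|^2)$ is bounded. A union bound over unit intervals gives tightness in $\mathcal Y$. The finite-dimensional laws converge, since $K_m1_{[-m/2,m/2)}\to K$ in $L^2$ and the amplitudes are centered and independent.

The limit $Y$ is mixing, being a shift-equivariant function of $W$ and an independent Poisson process. The Cameron–Martin space of $W$ is $PW$. It is dense in $\mathcal Y$, because $f((1-\delta)x)K(\delta x/2)^2\to f$ as $\delta\to0$. Hence $W$, and therefore $Y$, has full support in $\mathcal Y$ [20]. The ergodic theorem for the shift by $2$ shows that $Y$ is rich almost surely.

*2) Subsequential limits.* We first make the choice of minimizer stationary: shift the data by a uniform variable on $[0,2m)$, choose a minimizer, and shift back. By (2),
$$E|\mu_m|[0,1)+\tau_mE|Z_m(0)|^2=E\,\Re\,\overline{Z_m(0)}Y_m(0)\le C.$$
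Thus $(Y_m,Z_m,|\mu_m|)$ is tight. Every limit gives a stationary triple $(Y,Z,\mu)$ in which $\mu=Z|\mu|$ and $(\mu,Z)$ is feasible for (3). A stationary measure with finite mean satisfies $|\mu|[x,x+1]=o(|x|)$ by the Borel–Cantelli lemma. So $(Z,\mu)$ is a solution for $Y$.

By Lemma 1a), the closed event $\{|Z_m|\equiv1\}$ has probability tending to zero. The choice of minimizer is therefore immaterial.

Let $\mathcal J$ denote the cost in (3), and put $\mathcal D(Z)=E\big[\Re\,\overline{Z(0)}Y(0)-\frac\tau2|Z(0)|^2\big]$. Define $Z_0=E[Z\mid Y]\in\mathcal B$. Fatou's lemma and Jensen's inequality give
$$\mathcal J(\mu,Z)\le\mathcal D(Z)\le\mathcal D(Z_0).\tag{5}$$

*3) Duality on the line.* Let $(\tilde\mu,\tilde U)$ be any feasible pair, and put $\eta=\tilde\mu+(\tau\tilde U-Y)\,dx$. For $g\in\mathcal S_0$, stationarity gives
$$E\int_{[0,1)}\overline{g*Z_0}\,d\eta=E\big[\overline{Z_0(0)}\,\langle g,\eta\rangle\big]=0.$$
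Take a smooth bump $B$ equal to one near zero. Define $g_\delta\in\mathcal S_0$ by
$$\hat g_\delta(\omega)=1-B\big((\omega-\tfrac12)/\delta\big)-B\big((\omega+\tfrac12)/\delta\big),\qquad|\omega|\le\tfrac12 .$$
Then $Z_0-g_\delta*Z_0$ is the convolution of $Z_0$ with a kernel whose $L^1$ norm is bounded independently of $\delta$. It is therefore uniformly bounded and uniformly Lipschitz.

The process $Z_0$ is an equivariant function of $Y$, so it is mixing, and its spectral measure has no atom at $\pm\frac12$. Hence $Z_0-g_\delta*Z_0\to0$ in probability, uniformly on $[0,1]$. Dominated convergence yields $E\int_{[0,1)}\bar Z_0\,d\eta=0$, and so
$$\mathcal J(\tilde\mu,\tilde U)-\mathcal D(Z_0)=E\int_{[0,1)}\big(d|\tilde\mu|-\Re\,\bar Z_0\,d\tilde\mu\big)+\tfrac\tau2E|\tilde U(0)-Z_0(0)|^2\ge0.\tag{6}$$

*4) Uniqueness.* By (5) and (6), every subsequential limit minimizes (3). Fix one such limit and its $Z_0$. Every minimizer makes (6) an equality, so $(Z_0,\tilde\mu)$ is a solution for $Y$.

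Couple any two minimizers so that they are conditionally independent given $Y$. They share $Z_0$, so Lemma 1b) shows that they are equal. Thus the minimizer is unique and is a function $\Phi(Y)$. This proves b).

The measure $\Phi(Y)$ inherits mixing from $Y$. It is nonzero, since otherwise $\langle g(\cdot-x),Y\rangle$ would be bounded in $x$. Its atoms are multiple zeros of the nonzero function $1-Z_0Z_0^*$, which is bounded by $2e^{2\pi|\Im z|}$. Jensen's formula bounds their density by one. This proves a).

*5) Deterministic sources.* Adding their signal $S_m$ to $W_m$ amounts to multiplying the law by
$$\exp\big(2\Re\langle S_m,W_m\rangle-\|S_m\|^2\big),\qquad\langle S_m,W_m\rangle=\sum_k\bar A_kW_m(x_k).\tag{7}$$
Along subsequences, these densities converge jointly with $(W_m,Y_m,\mu_m)$, and they are bounded in $L^2$. The escaping sources contribute a factor of mean one that is independent of $(W,Y)$, and hence of $\Phi(Y)$. The remaining factor is the Cameron–Martin density of the convergent sources. This proves c). ∎

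## Appendix C: Proof of Lemma 2

We drop the subscript $m$. One identity will be used repeatedly. Let $\varphi\ge0$ and $|f|\le1$, with $f(x_k)=\gamma_k$ whenever $\varphi(x_k)>0$. Then (2) gives
$$\Re\langle\varphi(Z-f),\nu\rangle=\int\varphi\,(1-\Re\bar fZ)\,d|\mu|+\sum_k\varphi(x_k)|A_k|\big(1-\Re\,\bar\gamma_kZ(x_k)\big)\ge0.\tag{8}$$

*1) A Gaussian inequality.* Let $V$ be convex and Lipschitz on a Euclidean space, $B$ skew-symmetric, and $\zeta$ standard Gaussian. Then
$$E\exp\big(\langle B\nabla V(\zeta),\zeta\rangle-\tfrac12\|B\nabla V(\zeta)\|^2\big)\le1.\tag{9}$$
By mollification and Fatou's lemma, we may assume that $V$ is smooth with bounded Hessian $H\succeq0$. The map $T=I-B\nabla V$ has Jacobian $\det(I-H^{1/2}BH^{1/2})\ge1$.

It is also injective. If $T\zeta_1=T\zeta_2$, skew-symmetry gives $\langle\zeta_1-\zeta_2,\nabla V(\zeta_1)-\nabla V(\zeta_2)\rangle=0$. By convexity the gradients agree, and then $\zeta_1=\zeta_2$. Hence the Gaussian density composed with $T$ has integral at most one, which is (9).

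*2) Weights.* Let $x_0$ be the point at which the bound is wanted, and let $M$ be a large constant. Until the last step, constants do not depend on $M$. By the pigeonhole principle, some $L=M^{2j+1}$ with $0\le j\le(n+1)^2$ has the property that no distance among $x_0,\dots,x_n$ lies in $(L/M,LM)$.

Assume $m\ge L$. Put $z=e^{2\pi ix/m}$, $\varrho=e^{-2\pi L/m}$, and
$$h=w_0+iv_0=\frac{\pi L}{m}\,\frac{1+\varrho z}{1-\varrho z}.$$
For $|x|\le m/2$,
$$w_0\asymp\frac{L^2}{L^2+x^2},\qquad|v_0|\le\frac{CL|x|}{L^2+x^2},\qquad|h'|+|h''|\le Cw_0 .$$
Let $w=\sum_{j=0}^nw_0(\cdot-x_j)$ and $v=\sum_{j=0}^nv_0(\cdot-x_j)$. The choice of $L$ gives $|v(x_k)|\le C/M$.

Let $\mathcal N$ be the supremum of $|\langle g,\nu\rangle|$ over functions with the periodicity of $\mathcal P_m$ and $|g|,|g'|,|g''|\le w$. Then $\|\nu\|_{x_0}\le C\mathcal N$. Put
$$\mathcal E=\Re\langle w(Z-Q),\nu\rangle,\qquad\Xi=\int w\,(|W|+|S|+\tau).$$
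By (8), $\mathcal E\ge c\int wd^2\,d|\mu|$. By (2),
$$\langle f,\nu\rangle=\langle f,W+S-\tau Z\rangle\qquad\text{for }f\in\mathcal P_m.\tag{10}$$

*3) Interpolation.* Let $J$ be the Fejér kernel of period $m$ and degree $\lfloor m/(4n)\rfloor$, normalized by $J(0)=1$. Consider the functions
$$(aJ+a'J')(x-x_k)\prod_{l\ne k}\big(1-J(x-x_l)\big),$$
multiplied by $e^{i\pi x/m}$ when $m$ is even. They belong to $\mathcal P_m$ and vanish to second order at the other sources. Their value and slope at $x_k$ can be prescribed with coefficients bounded in terms of $n$ and $c$. Together with their first two derivatives, they decay as the inverse square of the distance from $x_k$.

Thus every $g$ in the definition of $\mathcal N$ has an interpolant $f\in\mathcal P_m$ with $|f|\le Cw$ and $|g-f|\le Cwd^2$. For $n=0$ take $f=0$. With (10), we obtain
$$\mathcal N\le C(\mathcal E+\Xi).\tag{11}$$

*4) A test function.* Let $\omega=2\pi N/m$, $f_1=Z-Q$ and $f_2=-Z'/\omega$. We have
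$$w_0f_1+v_0f_2=\tfrac12h\,(f_1-if_2)+\tfrac12\bar h\,(f_1+if_2).$$
For $f\in\mathcal P_m$, polynomial division shows that $hf\in\mathcal P_m$ if $f(-iL)=0$, and that $\bar hf\in\mathcal P_m$ if $f(iL)=0$. So $w_0f_1+v_0f_2-w_0D\in\mathcal P_m$, where $D=az^N+a'z^{-N}$ is determined by $D(\mp iL)=(f_1\mp if_2)(\mp iL)$.

The correction $D$ is small. Write $Z=\sum_tZ_tz^t$. The polynomial $P(\zeta)=\sum_tZ_t\zeta^{N-t}$ is bounded by one in the unit disc, so Cauchy's estimate gives
$$\varrho^N\big|(Z+iZ'/\omega)(-iL)\big|=\frac{\varrho|P'(\varrho)|}{N}\le\frac{\varrho}{N(1-\varrho)}\le\frac1{\omega L}.$$
By Cauchy–Schwarz, $\varrho^N|Q(-iL)|\le C\|Q\|/\sqrt L$. The corresponding bounds hold at $iL$. Since $\varrho^{2N}\le\frac12$, we get $|a|+|a'|\le C/\sqrt M$. Summing over the centers $x_j$ gives
$$g=w(Z-Q)-vZ'/\omega-R\in\mathcal P_m,\qquad|R|,|R'|,|R''|\le Cw/\sqrt M .$$

*5) Conclusion.* At a contact, $\Re\,\overline{Z'}Z=0$. Hence $\Re\langle\varphi Z',\mu\rangle=0$ for every real $\varphi$. If $\varphi_k$ is a bump of radius $c/2$ with $\varphi_k(x_k)=1$, it follows that
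$$|\Re\langle vZ',\nu\rangle|=\Big|\sum_kv(x_k)\,\Re\langle\varphi_kZ',\nu\rangle\Big|\le C\mathcal N/M .$$
Applying (10) to $g$ now yields
$$\mathcal E\le C\mathcal N/\sqrt M+C\Xi+C|\Re\langle vZ',W+S-\tau Z\rangle|.$$
Fix $M$ so large that the first term is absorbed in (11). Then $L$ and $\|v\|$ are bounded, and $\Xi$ has the required moments. Also, $|\langle vZ',S\rangle|\le C\|S\|$, and $\Re\langle vZ',Z\rangle=-\frac12\int v'|Z|^2$ is bounded.

It remains to treat the noise. The operator $Bf=K_m*(vf'+\frac12v'f)$ is skew-symmetric on $\mathcal P_m$ for $\Re\langle\cdot,\cdot\rangle$, and $\|BZ\|\le C$. Since $Z$ is the gradient of a convex function of $W$, (9) gives $E\exp(t\,\Re\langle BZ,W\rangle)\le e^{Ct^2}$ for all real $t$. Finally, $\Re\langle vZ',W\rangle$ differs from $\Re\langle BZ,W\rangle$ by at most $C\Xi$. ∎

## Appendix D: Proof of Theorem 2

Call $t=\sum_{x_k\in\Sigma}(a_k\delta_{x_k}-d_k\gamma_k\delta'_{x_k})$, with $a_k\in\mathbb C$ and $d_k\in\mathbb R$, a *tangent*. The number $\Re\langle f,t\rangle$ depends only on $\Gamma f$. Let $t_m$ be the same expression at the positions and phases of the finite array. In Steps 1 and 2 we allow $K_m*t_m$ to be added to the data.

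*1) Limits are solutions.* By Lemma 2, $(W_m,Z_m,\nu_m)$ is tight. The moment bounds pass to every limit $(W,Z,\nu)$, and give $\|\nu\|_x=o(|x|)$. Away from the sources, $|\mu_m|=\bar Z_m\nu_m$. Hence $(Z,\nu)$ is a solution for $W+K*t$, with exceptional set $\Sigma$.

Use (8) with $f=Q$ and a bump $\varphi_k$ of radius $c/2$. It gives $\int\varphi_k(1-\Re\bar QZ_m)\,d|\mu_m|=O_P(1)$, whereas $\int\varphi_k\,d|\mu_m|\ge|A_k|-O_P(1)$. So there is a contact $u_k$ with $u_k-x_k\to0$ and $Z_m(u_k)-\gamma_k\to0$ in probability. The function
$$f_k=\gamma_k\overline{Z_m(u_k)}\,Z_m(\cdot+u_k-x_k)\tag{12}$$
satisfies $|f_k|\le1$, $f_k(x_k)=\gamma_k$ and $\|f_k-Z_m\|_{C^2}=o_P(1)$. This holds for all $n$ sources. In particular, $\Gamma Z=\Gamma q$.

*2) Comparison.* Take two problems with the same noise, positions and phases. Let the amplitudes tend to infinity in both, at unrelated rates. Add $K_m*t_m$ to the second problem only, and mark it by a tilde. By (10) and Step 1,
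$$\Re\langle Z_m-\tilde Z_m,\nu_m-\tilde\nu_m\rangle+\tau_m\|Z_m-\tilde Z_m\|^2=-\Re\langle Z_m-\tilde Z_m,t_m\rangle=o_P(1).\tag{13}$$
Let $0\le\varphi\le1$ be a sum of bumps of a fixed small radius, equal to one near the sources. Near $x_k$, replace $\tilde Z_m$ by its function (12). By (8) and Lemma 2, $\Re\langle\varphi(Z_m-\tilde Z_m),\nu_m\rangle\ge-o_P(1)$. The same holds with the two problems exchanged. Thus (13) gives
$$\int(1-\varphi)\big(1-\Re\,\bar Z_m\tilde Z_m\big)\,d(|\mu_m|+|\tilde\mu_m|)+\tau_m\|Z_m-\tilde Z_m\|^2=o_P(1).$$
The radius is arbitrary. In every joint limit, therefore, $\tau Z=\tau\tilde Z$, and $\tilde\nu=Z|\tilde\nu|$ outside $\Sigma$. Both $(Z,\nu)$ and $(Z,\tilde\nu-t)$ are then solutions for $W$. Lemma 1 yields
$$\tilde\nu=\nu+t.\tag{14}$$

*3) Convergence.* Let $\nu_m^a$ be the error when all $|A_k|$ equal a fixed number $a$. By Theorem 1c), it converges, jointly with the noise, to
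$$\Psi_a(W)=\Phi\Big(W+a\sum_{x_k\in\Sigma}\gamma_kK(\cdot-x_k)\Big)-a\sum_{x_k\in\Sigma}\gamma_k\delta_{x_k}.$$
For a bounded metric that induces our convergence,
$$\lim_{a\to\infty}\limsup_{m\to\infty}E\operatorname{dist}(\nu_m,\nu_m^a)=0 .$$
Otherwise a diagonal sequence would contradict (14) with $t=0$. Hence every limit $\nu$ is the limit in probability of $\Psi_a(W)$, which we call $\Psi(W)$.

We have $\int\chi_k\,d\mu_m=A_k+O(\|\nu_m\|_{x_k})$. Therefore $e_k$ converges in law to
$$e_k(W)=\Re\big\langle\gamma_k(x-x_k)\chi_k,\Psi(W)\big\rangle .$$
With the clipping, $|e_k|\le C\|\nu_m\|_{x_k}$, so Lemma 2 gives convergence of all moments. Define $\ell_k=e_k(W)-\xi_k-\tau b_k$.

*4) Independence.* The change of measure (7), applied to $S_m=K_m*t_m$, identifies $\tilde\nu$ in (14) as $\Psi(W+K*t)$. Thus replacing $W$ by $W+K*t$ increases both $e_k(W)$ and $\xi_k$ by $d_k$, and leaves $\ell$ unchanged almost surely. For every bounded measurable $f$ and every tangent $t$,
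$$E\big[f(\ell)\exp\big(2\Re\langle W,t\rangle-\|K*t\|^2\big)\big]=Ef(\ell).$$
By uniqueness of Laplace transforms, $\ell$ is independent of $\Gamma W$, and hence of $\xi$. This proves a).

*5) Strict loss.* Choose $u$ at distance more than $5$ from $\Sigma$, and a phase $\gamma$, with $\Re\,\overline{\psi_k(u)}\gamma\ne0$. Put $S=a\gamma K(\cdot-u)$. Regard $S$ as an additional source and apply Lemma 2 with $n+1$ sources. It bounds $E\,e_k(W+S)^2$ independently of $a$. On the other hand, the mean of $\xi_k(W+S)$ grows linearly in $a$.

If $\ell_k$ were almost surely constant, the same constant would apply at $W+S$, by absolute continuity. This is impossible for large $a$, which proves b). ∎

## Appendix E: Proof of Theorem 3

We treat the three cases together, with $\Sigma$ empty in c). For each $\tau\ge1$, take a joint limit $(W,Z,\nu)$ as in Appendix D. If $S$ is a finite combination of translates of $K$ and $K'$, let $P^S$ have density $\exp(2\tau\Re\langle S,W\rangle-\tau^2\|S\|^2)$. It is the limit law when the corresponding $\tau S_m$ is added to the noise. For fixed $S$, all constants below are uniform in $\tau$.

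*1) Properties of the limit.* Under $P^S$, Lemma 2 gives $(E\|\nu\|_x^p)^{1/p}\le C_p\tau$. Since $Z_m$ is a $1/\tau$-Lipschitz function of the noise, Gaussian concentration [21, Theorem 5.5] gives
$$E\exp\big(2\tau^2\,\Re\langle g,Z-EZ\rangle\big)\le\exp(\tau^2\|g\|^2).\tag{15}$$
This holds for Schwartz $g$, and also after adding a multiple of $\psi_k$. Indeed, the squared norms of these functionals on $\mathcal P_m$ are Riemann sums with limit at most $\|g\|^2$.

Next, compare $Z_m$ with the pure-noise verifier $Z_m^0$ through the identity in (13), with $t_m=0$. The part away from the sources is nonnegative, and Lemma 2 bounds the part near them. So $\tau E\|Z_m-Z_m^0\|^2\le C\tau$. By symmetry $EZ_m^0=0$, and adding $\tau S_m$ moves $Z_m$ by at most $\|S_m\|$. Consequently
$$\|EZ\|\le C.\tag{16}$$

Inequality (8) passes to limits, for compactly supported $\varphi$ and $f\in\mathcal B$. To see this, use a partition of unity, and translate and rotate $f$ slightly near each source.

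Finally, if $(|Z|^2)''(x_k)\ne0$, then $\nu$ agrees with a tangent near $x_k$. In an almost surely convergent representation, $|Z_m|^2$ is eventually strictly concave there, so $\mu_m$ has a single atom $\hat A\delta_u$. The numbers $\hat A-A_k$ and $\hat A(u-x_k)$ stay bounded, and $\hat A/|\hat A|\to\gamma_k$. Taylor expansion gives the claim.

*2) The limit $\tau\to\infty$.* Move the origin to any point depending on $\tau$. Along a subsequence, the sources at bounded distance converge to a configuration $\Sigma'$. In a), it is empty or a translate of $\Sigma$. In b), it has at most one point. Let
$$\mathcal C=\{f\in PW:\ |f|\le1,\ f(x_k)=\gamma_k\text{ on }\Sigma'\}.$$
We claim that, under $P^S$, $(Z,\nu/\tau)$ converges in probability to $(Z_\infty,\nu_\infty)$. Here $Z_\infty$ is the projection of $S$ on $\mathcal C$, and $\nu_\infty$ is the unique finitely supported distribution with $K*\nu_\infty=S-Z_\infty$.

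Take any limit in law. By (15) and (16), $Z_\infty$ is deterministic and lies in $PW$. It therefore has finitely many contacts, and they support $\nu_\infty$. Since $W/\tau\to S$ and $\mathcal S_0$ is dense in $PW$, we get $K*\nu_\infty=S-Z_\infty$. Now (8) gives $\Re\langle Z_\infty-f,S-Z_\infty\rangle\ge0$ for all $f\in\mathcal C$, which proves the claim. For $S=0$, the projection is the function $q$ of $\Sigma'$, with $q=0$ if $\Sigma'$ is empty.

*3) The probability of a spurious contact.* Let $E_j$ be the event that $Z$ has a spurious contact in $[j-1,j+1]$. Let $\kappa$ be the margin of $\Sigma$ in a), that of one source in b), and $1$ in c). Then
$$\sup_jP(E_j)\le e^{-(\kappa-o(1))\tau^2}.\tag{17}$$
To prove this, take any $j=j(\tau)$, move it to the origin, and pass to a subsequence as in Step 2. The accumulation points in $\mathcal B$ of functions in $E_j$ form a compact set $\mathcal F$. Each $f\in\mathcal F$ satisfies the interpolation conditions on $\Sigma'$ and has a spurious contact, since a contact that merges with a source makes $(|f|^2)''$ vanish there. Thus $\|f-q\|^2\ge\kappa$, with the value $\infty$ allowed. When $\Sigma'$ is empty, this follows from $\|f\|\ge\sup|f|$.

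Given $\epsilon>0$, each $f\in\mathcal F$ therefore has a test function $g$ with $2\Re\langle g,f-q\rangle-\|g\|^2>\kappa-\epsilon$. Finitely many of these open half-spaces cover $\mathcal F$, and eventually they cover $E_j$. Since $EZ\to q$, Markov's inequality and (15) bound the probability of each by $e^{-(\kappa-2\epsilon)\tau^2}$. This proves (17).

Hölder's inequality, with an arbitrarily high moment of $\|\nu\|_j$, now gives
$$\sup_jE\big[\|\nu\|_j^p\,1_{E_j}\big]\le e^{-(\kappa-o(1))\tau^2},\qquad p=1,2.\tag{18}$$
This proves the upper bound in c).

*4) The upper bound for the leakage.* Put $R=e^{2\tau^2}$. Cut off the spectrum of $\psi_k$ smoothly within $O(1/R)$ of $\pm\frac12$. This changes $\psi_k$ by $O(R^{-1/2})$ in norm. Integration by parts bounds the result and its first two derivatives by
$$C\sum_l\min\{(1+|x-x_l|)^{-1},\ R|x-x_l|^{-2}\}.$$
Restore its image under $\Gamma$ by adding $O(R^{-1/2})$ multiples of fixed functions of $\mathcal S_0$, translated to the sources in case b). We obtain $g\in\mathcal S_0$ with $\Gamma g=\Gamma\psi_k$ and $\|g-\psi_k\|\le Ce^{-\tau^2}$.

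The function $u=g-\gamma_k(x-x_k)\chi_k$ satisfies $\Gamma u=0$ and $\sum_{j\in\mathbb Z}\|u\|_{C^2[j-1,j+1]}\le C\tau^2$. Definition 1 and $\Gamma Z=\Gamma q$ give
$$\ell_k=\Re\langle g-\psi_k,W-\tau Z\rangle-\Re\langle u,\nu\rangle .$$
By (15) and (16), the first term has root mean square at most $C\tau e^{-\tau^2}$.

For the second term, use a partition of unity $\varphi_j$ supported in $(j-1,j+1)$. Outside $E_j$, $\nu$ agrees with a tangent on this interval, so $\Re\langle\varphi_ju,\nu\rangle=0$. Minkowski's inequality and (18) give $E|\ell_k|^p\le e^{-(\kappa-o(1))\tau^2}$ for $p=1,2$. This proves a). It also proves the upper bound in b), once the margin is computed.

*5) The margin of one source.* Take $x_1=0$ and $\gamma_1=1$, so that $q=K$ and $\psi=-3K'/\pi^2$. Let $f=K+h$ with $\Gamma h=0$. For $x\ne0$, put $s=K(x)$ and $D=3K'(x)^2/\pi^2$. Orthogonal projection of the reproducing kernel gives
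$$|\Re h(x)|^2\le(1-s^2-D)\|\Re h\|^2,\qquad|\Im h(x)|^2\le(1-s^2)\|\Im h\|^2 .$$
A contact at $|x|\ge1$ therefore requires $\|h\|^2\ge(1-|s|)/(1+|s|)\ge\kappa_0$. The last inequality is strict except at the first sidelobes $\pm x_*$, where $x_*=1.430\ldots$

For $0<|x|<1$, write $f(x)=e^{i\alpha}$ and $y=\pi|x|$. Minimizing over all real values in place of $\cos\alpha$ gives
$$\|h\|^2\ge\frac{(\cos\alpha-s)^2}{1-s^2-D}+\frac{1-\cos^2\alpha}{1-s^2}\ge\frac1{1-s^2}-\frac1{3(1/y-\cot y)^2}.$$
We bound the two terms separately. First, $(15+2y^2)s^2\ge15-3y^2$. This is trivial for $y^2\ge5$, and otherwise follows from $s^2\ge1-y^2/3+2y^4/45-y^6/315$. Hence $1/(1-s^2)\ge3/y^2+2/5$. Second, Jensen's inequality with weights $6/(j^2\pi^2)$ gives
$$\frac1y-\cot y=\sum_{j\ge1}\frac{2y}{j^2\pi^2-y^2}\ge\frac{y/3}{1-y^2/15}.$$
Together these yield $\|h\|^2\ge4/5-y^2/75>0.66>\kappa_0$.

For a spurious contact at zero, $\pi^2/3=\Re h''(0)+(\Im h'(0))^2$. We have $|\Re h''(0)|\le2\pi^2\|\Re h\|/\sqrt{45}$ and $|\Im h'(0)|^2\le\pi^2\|\Im h\|^2/3$. Thus
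$$1\le\tfrac2{\sqrt5}\|\Re h\|+\|\Im h\|^2\le\tfrac15+\|h\|^2,$$
and $\|h\|^2\ge4/5$.

The value $\kappa_0$ is attained by $f_*=(K-K(\cdot-x_*))/(1+s_*)$. So the margin is $\kappa_0$.

*6) Lower bounds.* Apply Step 5 along the segment from $K$ to $f_*$. It shows that $|f_*|<1$ outside $\{0,\pm x_*\}$, and $|f_*(-x_*)|\le2s_*/(1+s_*)<1$. At $0$ and $x_*$, we have $|f_*''|=\pi^2(\frac13+s_*)/(1+s_*)\ne0$.

For $x\ne x_*$ near $x_*$, let $f_x$ be the real function of least norm with values $1,-1$ and zero slopes at $0,x$. It is close to $f_*$ in $PW$, and hence in $C^2(\mathbb R)$. Therefore $f_x\in\mathcal C$. For small $\epsilon>0$, put
$$S=f_x-K-\epsilon K(\cdot-x).$$
For $f\in\mathcal C$, we have $\Re\langle f-f_x,S-f_x\rangle=-\epsilon\,\Re(f(x)+1)\le0$. So $f_x$ is the projection of $S$, and Step 2 gives $\nu/\tau\to-\delta_0-\epsilon\delta_x$ under $P^S$.

The point $x$ lies outside the window. Thus $e_k/\tau\to0$, while $\xi_k/\tau\to-\epsilon\psi(x)\ne0$ and $b_k\to0$. With $P^S$-probability tending to one, $|\ell_k|\ge1$ and the density of $P^S$ is $e^{(\|S\|^2+o(1))\tau^2}$. Hence
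$$P(|\ell_k|\ge1)\ge e^{-(\|S\|^2+o(1))\tau^2}.$$
We can make $\|S\|^2$ arbitrarily close to $\kappa_0$. By Step 4, $(E\ell_k)^2\le e^{-(2\kappa_0-o(1))\tau^2}$, so the lower bound applies to the variance. This proves b).

For c), use $S=(1+\epsilon)K$. Its projection is $K$, so $\nu/\tau\to\epsilon\delta_0$, and the same change of measure gives the lower bound. ∎

## Appendix F: Proof of Theorem 4

Write $q=K*t$ for a tangent $t$ with coefficients $a_k,d_k$, so that $b_k=-d_k$. The equations $\Gamma q=(\gamma_l,0)_l$ give $a_k=\gamma_k+O(1/\Delta)$ and
$$\tfrac{\pi^2}3d_1+\Re(\bar\gamma_1\gamma_2)K'(x_1-x_2)=O(\Delta^{-2}),$$
with a symmetric equation for $d_2$. Also, $\operatorname{Var}\xi_k\to3/(2\pi^2)$. Consequently
$$\frac{b_k^2}{\operatorname{Var}\xi_k}=(1+o(1))\frac{6\beta^2}{\pi^2\Delta^2}.\tag{19}$$

Fix $0<\epsilon<1$. At $\tau^2=(2+\epsilon)\kappa_0^{-1}\log\Delta$, Theorem 3b) gives $E\ell_k^2=o(\Delta^{-2})$. Then (4) and (19) give the claimed upper bound within a factor $1+\epsilon/2$.

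For the lower bound, take any $\tau=\tau(\Delta)$. Along a subsequence, one of three cases holds.

1. *$\tau$ converges.* Choose $m=m(\Delta)$ so large that the finite-array loss is within $o(1)$ of (4), and apply Theorem 2 with the other source escaping. The loss tends to that of an isolated source, which is positive by Theorem 2b).
2. *$\tau\to\infty$ and $\tau^2\le(2-\epsilon)\kappa_0^{-1}\log\Delta$.* Then $\operatorname{Var}\ell_k\ge\Delta^{-2+\epsilon-o(1)}$, which is of larger order than the upper bound.
3. *$\tau^2\ge(2-\epsilon)\kappa_0^{-1}\log\Delta$.* Then $E|\ell_k|=o(1/\Delta)$, so $\mathcal L_k(\tau)\ge(1-o(1))\,\tau^2b_k^2/\operatorname{Var}\xi_k$.

Letting $\epsilon\to0$ proves both assertions. ∎
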